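\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bth}{\bm\theta}
\newcommand{\hth}{\hat{\bm\theta}}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\hS}{\hat{\bm\Sigma}}
\newcommand{\bD}{\bm\Delta}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Error Bound for Convex\\ Gaussian Graphical Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian graphical regression lets the mean and the conditional independence graph of a random vector vary with covariates. Liu and Yu fit this model by nodewise sparse-group lasso and state an $\ell_2$ error bound with exponentially small failure probability. We give an elementary proof in which one thresholding inequality and one Chernoff bound control both the noise and the random design. No limit on the size of the fitted model is needed. The original statement does require a correction: with the prescribed common $\ell_1$ penalty, it is false unless the dimensions and sparsities satisfy a balance condition. We prove the stated rate and probability under this condition and show that the condition is necessary. The same proof gives that rate and probability with no balance condition when the mean and graph coefficients receive separate $\ell_1$ weights.
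\end{abstract}

\section{Introduction}
A Gaussian graphical model encodes conditional independence through the zeros of a precision matrix, and its graph can be estimated by regressing each variable on the others \citep{mb}. In genomic applications the graph may itself change with a subject's genetic markers. \citet{zl} modeled this by making the precision matrix linear in the covariates. \citet{ly} then reparametrized the model so that a single convex regression per node estimates the mean and graph coefficients together. Their main result, Theorem~1, bounds the $\ell_2$ error of this regression.

The estimator is a sparse-group lasso \citep{simon}, and its analysis has two difficulties. The two penalties must control the noise jointly, and the rows of the design, which contain interactions, are only known to be sub-Gaussian coordinate by coordinate. \citet{zl} and \citet{ly} project the noise onto the selected variables and bound their number through the optimality conditions. This route assumes a cap on the size of the fitted model, and such a cap is still present in the related bound of \citet{kz}. For ordinary regression, \citet{czz} construct an approximate dual certificate under an incoherence condition, while \citet{lzy} avoid incoherence by extending the sorted-norm method of \citet{blt}.

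In this work, we treat both difficulties with one inequality. It bounds any linear form by its maximum over a fixed finite set of sparse vectors. One application controls the noise, and two applications control the Gram matrix. The only external result needed, beyond textbook inequalities, is the volume bound for nets of a sphere.

The paper is organized as follows. Sections~\ref{sec:model} and~\ref{sec:est} describe the model and the estimator. Section~\ref{sec:theory} states the error bound, identifies the regimes in which the statement of \citet{ly} fails, and compares the argument with earlier ones. All proofs are in the appendices.

Throughout, $[q]=\{1,\dots,q\}$, and $\bm v_S$ is the restriction of a vector $\bm v$ to the index set $S$. We write $x\precsim y$ for $x=O(y)$, and $x\asymp y$ if also $y\precsim x$. The sub-Gaussian norm is $\norm{Y}_{\psi_2}=\inf\{t>0:\EE\exp(Y^2/t^2)\le2\}$.

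\section{Model Formulation}
\label{sec:model}
Let $\bm X\in\R^p$, $p\ge2$, be the responses and $\bm U\in\R^q$ the covariates. In the model of \citet{ly}, the law of $\bm X$ given $\bm U=\bm u$ is $N(\bm\mu(\bm u),\bm\Omega(\bm u)^{-1})$, the diagonal of $\bm\Omega(\bm u)$ does not depend on $\bm u$, and
\begin{equation}
\label{eq:model}
\diag(\bm\Omega)^{-1}\bm\Omega(\bm u)\bm\mu(\bm u)=\bm\Gamma\bm u,
\qquad
-\diag(\bm\Omega)^{-1}\bm\Omega(\bm u)=\bm B_0+\sum_{h=1}^q u_h\bm B_h .
\end{equation}
Fix a node $j$. Let $\bm\gamma$ be row $j$ of $\bm\Gamma$, and let $\bm\beta_h$ be row $j$ of $\bm B_h$ without its diagonal entry. Conditioning on the other responses gives
\[
X_j=\bm U^\top\bm\gamma+\bm X_{-j}^\top\bm\beta_0+\sum_{h=1}^qU_h\bm X_{-j}^\top\bm\beta_h+\varepsilon ,
\]
where $\varepsilon\sim N(0,\sigma^2)$ is independent of $(\bm U,\bm X_{-j})$ and $\sigma^2=1/\Omega_{jj}$.

Put $\bm\beta=(\bm\beta_0,\dots,\bm\beta_q)$ and $\bth=(\bm\gamma,\bm\beta)\in\R^d$, where $d=p(q+1)-1$. Let $I$ index the coordinates of $\bm\gamma$ and $G_h$ those of $\bm\beta_h$. For $n$ i.i.d.\ observations the regression reads $\bm x_j=\bm A\bth+\bm\varepsilon$, where the rows of $\bm A$ are copies of
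\[
\bm Z=(\bm U,\ \bm X_{-j},\ U_1\bm X_{-j},\ \dots,\ U_q\bm X_{-j}).
\]
We write $\hS=\bm A^\top\bm A/n$ and $\bS=\EE\bm Z\bm Z^\top$.

\section{Estimation}
\label{sec:est}
Let $\hth=(\hat{\bm\gamma},\hat{\bm\beta})$ be any minimizer over $\bm v\in\R^d$ of
\begin{equation}
\label{eq:obj}
\frac1{2n}\norm{\bm x_j-\bm A\bm v}_2^2+P(\bm v),\qquad
P(\bm v)=\lambda_\gamma\norm{\bm v_I}_1+\lambda_\beta\norm{\bm v_{I^c}}_1+\lambda_g\sum_{h=1}^q\norm{\bm v_{G_h}}_2 .
\end{equation}
Let $s_\gamma$ and $s_\beta$ count the nonzero entries of $\bm\gamma$ and $\bm\beta$, let $s=s_\gamma+s_\beta$, and let $s_g$ count the nonzero blocks among $\bm\beta_1,\dots,\bm\beta_q$. We take $s_g\ge1$, as the tuning of \citet{ly} requires. The target rate is $\sigma^2D/n$, where
\[
D=s_\gamma\log(eq/s_\gamma)+s_\beta\log(ep)+s_g\log(eq/s_g)
\]
and the first term is zero if $s_\gamma=0$. Note that $D\ge\max(s,2)$. We use
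\begin{equation}
\label{eq:tuning}
\lambda_\gamma=\frac{C\rho}{\sqrt a},\qquad
\lambda_\beta=\frac{C\rho}{\sqrt b},\qquad
\lambda_g=\frac{C\rho}{\sqrt{s_g}},\qquad
\rho=\sigma\sqrt{D/n},
\end{equation}
with one of two choices of $(a,b)$. The \emph{common tuning} $a=b=s$ is exactly that of \citet{ly}. The \emph{separate tuning} is $a=\max(s_\gamma,1)$ and $b=s_\beta$.

\section{Theoretical Properties}
\label{sec:theory}
We work under Assumptions 1--4 of \citet{ly}, except that the covariates need not be centered. The quantities $M_u,K_X,\phi_0,\phi_1$ are positive constants.

\begin{assumption}\label{a:u}
$|U_h|\le M_u$ for every $h\in[q]$.
\end{assumption}
\begin{assumption}\label{a:x}
$\norm{X_k}_{\psi_2}\le K_X$ for every $k\in[p]$.
\end{assumption}
\begin{assumption}\label{a:eig}
The eigenvalues of $\bS$ lie in $[\phi_0,\phi_1]$.
\end{assumption}
\begin{assumption}\label{a:n}
$s\log(pq)=o(\sqrt n/\log n)$.
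\end{assumption}

Theorem~1 of \citet{ly} also assumes that the candidate fits have at most $\hat s^{\max}$ nonzero entries, with $\hat s^{\max}\log(pq)=O(\sqrt n)$. It asserts that the common tuning gives $\norm{\hth-\bth}_2^2\precsim\sigma^2D/n$ with probability at least $1-C_1e^{-C_2D}$. To describe when this is true, let
\[
m=q+(s_g+1)(p-1)
\]
be the number of coordinates in $\bm\gamma$, $\bm\beta_0$ and the active groups. The \emph{balance condition} is that, for some constant $\kappa$,
\begin{equation}
\label{eq:balance}
s\log(em/s)\le\kappa D .
\end{equation}
It holds, for instance, if $s_\gamma\asymp s_\beta$, or if $\log p\asymp\log q$ and $s_\gamma\le\sqrt q$; see Appendix~\ref{app:suff}.

\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{a:u}--\ref{a:n} hold. Use either
\begin{enumerate}
\item[(i)] the common tuning, under \eqref{eq:balance}; or
\item[(ii)] the separate tuning, with no further condition, and put $\kappa=1$.
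\end{enumerate}
Let $C\ge4(\phi_1+2\kappa+7)$. For all large $n$, with probability at least $1-15e^{-D}$, every minimizer of \eqref{eq:obj} satisfies
\[
\norm{\hat{\bm\gamma}-\bm\gamma}_2^2+\norm{\hat{\bm\beta}-\bm\beta}_2^2
\le\Big(\frac{32C}{\phi_0}\Big)^2\frac{\sigma^2D}{n}.
\]
\end{theorem}

The required sample size is given explicitly in \eqref{eq:n}. The next result shows that \eqref{eq:balance} cannot be replaced by any weaker condition on the dimensions and sparsities.

\begin{theorem}
\label{thm:lower}
Fix $C>0$. Take any sequence of attainable values of $(p,q,s_\gamma,s_\beta,s_g)$ along which $s\log(em/s)/D\to\infty$. There are models \eqref{eq:model} with these values and $\sigma=1$, and sample sizes with $d\log(pq)\le n^{1/4}$, such that Assumptions~\ref{a:u}--\ref{a:n} hold, the covariates are centered, and the common tuning gives
\[
n\norm{\hth-\bth}_2^2/D\to\infty\quad\text{in probability}.
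\]
\end{theorem}

In these models the cap on the fitted model holds even with $\hat s^{\max}=d$. For a concrete sequence, take
\[
s_\gamma=s_g=1,\qquad s_\beta=p-1,\qquad q=2^p,\qquad p\to\infty .
\]
Then $D\asymp p\log p$, while $s\log(em/s)\asymp p^2$. Thus Theorem~1 of \citet{ly} is false as stated. Theorem~\ref{thm:upper}(i) proves it for every scaling of the dimensions and sparsities for which it is true, and Theorem~\ref{thm:upper}(ii) recovers its conclusion for all scalings.

\subsection{Comparison with Earlier Arguments}
The proof of \citet{ly}, following \citet{zl}, combines $\chi^2$ bounds for projections over all candidate model sizes with an optimality bound on the random support. It handles the design through the sparse Gram matrix theorem of \citet{kc} and a transfer lemma of \citet{lw}. Our proof never examines the support of $\hth$ and uses none of these results. It also controls the design with failure probability $O(e^{-D})$, whereas the Gram matrix bound quoted by \citet{ly} has failure probability $O(1/(pq))$.

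The need for a balance condition can be seen in Step~2 of their proof. There the cost of selecting a variable, a logarithm involving $q$ for $\bm\gamma$ and $p$ for $\bm\beta$, must be absorbed by $n\lambda_\gamma^2/\sigma^2=C^2D/s$. But $D/s$ averages these logarithms and may be far below the larger one. The known-mean theorem of \citet{zl} has no block $\bm\gamma$, so this issue does not arise there.

The closest argument to ours is that of \citet{lzy}, for regression in which every coordinate belongs to a penalized group. They too maximize the noise over doubly sparse supports. They do so at every sparsity level, assemble the results into an envelope of sorted norms, and raise its probability by Gaussian concentration. The restricted eigenvalue condition then needs a separate argument based on Maurey's method. Lemma~\ref{lem:net} below uses one sparsity level and settles both questions. Unlike \citet{czz}, we need no dual certificate, incoherence condition or jointly sub-Gaussian rows.

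\section{Discussion}
The error bound for convex Gaussian graphical regression reduces to a union bound over a fixed finite set. The size of that set also shows when a common $\ell_1$ weight is adequate. Since the common weight can lose an unbounded factor, our results support tuning $\lambda_\gamma$ and $\lambda_\beta$ separately. As in \citet{ly}, the theoretical tuning depends on the unknown sparsities, and we make no claim about cross-validated choices.

\appendix
\section{Proofs of Theoretical Results}
Several of the ideas below have precedents. Lemma~\ref{lem:net} is a dual, two-level version of the fact that approximately sparse vectors lie in a multiple of the convex hull of sparse ones \citep{lw,pv}. Thresholding first by coordinate and then by group appears in \citet{czz} and \citet{zlly}. Lemma~\ref{lem:tail} is Chernoff's method with a truncation. The last step for Theorem~\ref{thm:upper} is the usual cone argument, in the form used by \citet{blt} and \citet{lzy}. Theorem~\ref{thm:lower} adapts the noise barrier argument of \citet{bellec}.

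We use two standard facts. A set of size $\ell$ has at most $(e\ell/k)^k$ subsets of size at most $k$, for $1\le k\le\ell$. The unit sphere of $\R^k$ contains a $1/2$-net with at most $5^k$ points \citep[Lemma~5.2]{v}.

\subsection{Technical Lemmas}
The penalty is $P=C\rho N$, where we define
\[
N(\bm v)=\frac{\norm{\bm v_I}_1}{\sqrt a}+\frac{\norm{\bm v_{I^c}}_1}{\sqrt b}+\frac1{\sqrt{s_g}}\sum_{h=1}^q\norm{\bm v_{G_h}}_2,
\qquad
R(\bm v)=N(\bm v)+2\norm{\bm v}_2 .
\]

\begin{lemma}
\label{lem:net}
In either case of Theorem~\ref{thm:upper}, there is a set $\cV$ of at most $e^{(\kappa+3)D}$ unit vectors, each with at most $s$ nonzero entries, such that
\[
\ip{\bm z}{\bm v}\le2R(\bm v)\max_{\bm w\in\cV}\ip{\bm z}{\bm w}
\qquad\text{for all }\bm z,\bm v\in\R^d .
\]
\end{lemma}

\begin{proof}
For $T\subset[q]$ with $|T|=s_g$, let $G(T)=G_0\cup\bigcup_{h\in T}G_h$. Call a set \emph{admissible} if it consists of at most $a$ elements of $I$, or of at most $b$ elements of some $G(T)$. Let $M$ be the maximum of $\norm{\bm z_S}_2$ over admissible $S$.

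Form $\bm y$ from $\bm z$ by keeping the entries of absolute value greater than $M/\sqrt a$ in $I$ and greater than $M/\sqrt b$ in $I^c$, and setting the rest to zero. Fewer than $a$ entries are kept in $I$, since $a$ of them would form an admissible set with $\norm{\bm z_S}_2>M$. The entries kept in $I$ therefore form an admissible set, so $\norm{\bm y_I}_2\le M$. In the same way $\norm{\bm y_{G(T)}}_2\le M$ for every $T$. Let $T$ index the $s_g$ largest of the norms $\norm{\bm y_{G_h}}_2$, $h\in[q]$. Then $\norm{\bm y_{G_h}}_2\le M/\sqrt{s_g}$ for $h\in[q]\setminus T$. Hence
\[
\ip{\bm z-\bm y}{\bm v}\le\frac{M\norm{\bm v_I}_1}{\sqrt a}+\frac{M\norm{\bm v_{I^c}}_1}{\sqrt b},
\qquad
\ip{\bm y}{\bm v}\le2M\norm{\bm v}_2+\frac M{\sqrt{s_g}}\sum_{h=1}^q\norm{\bm v_{G_h}}_2 ,
\]
and adding gives $\ip{\bm z}{\bm v}\le MR(\bm v)$.

Let $\cV$ be the union, over nonempty admissible $S$, of $1/2$-nets of the unit spheres of $\R^S$. A net point $\bm w$ within $1/2$ of $\bm z_S/\norm{\bm z_S}_2$ has $\ip{\bm z}{\bm w}\ge\norm{\bm z_S}_2/2$. Thus $M\le2\max_{\bm w\in\cV}\ip{\bm z}{\bm w}$.

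Since $a,b\le s$, each net has at most $5^s\le e^{2D}$ points. It remains to show that there are at most $e^{(\kappa+1)D}$ admissible sets. In case (i), each has at most $s$ elements and lies in some $I\cup G(T)$, a set of size $m$. By \eqref{eq:balance}, their number is at most
\[
(eq/s_g)^{s_g}(em/s)^s\le e^{(\kappa+1)D}.
\]
In case (ii), $b\le|G(T)|\le2bp$, so their number is at most
\[
(eq/a)^a+(eq/s_g)^{s_g}(2ep)^{s_\beta}\le e^D+2^De^D\le e^{2D}.
\]
Here, if $s_\gamma=0$, we used $eq\le(eq/s_g)^{s_g}$.
\end{proof}

\begin{lemma}
\label{lem:tail}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d., let $0<\delta\le1$, and suppose that $\EE\exp\{|\xi|\log(en)/\delta\}\le2$. For every $t>0$, with probability at least $1-e^{2-t}$,
\[
\sum_{i=1}^n(\xi_i-\EE\xi)\le n\,\EE\min(\xi^2,\delta|\xi|)+t .
\]
\end{lemma}

\begin{proof}
For every real $x$,
\[
e^x-1-x\le\min(x^2,\delta|x|)+n^{-1}(en)^{|x|/\delta}.
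\]
Indeed, if $|x|\le\delta$, the left side is at most $x^2$, which equals the first term. If $|x|>\delta$, it is at most $e^{|x|}$, which is at most the second term. Taking expectations gives $\log\EE e^\xi\le\EE\xi+\EE\min(\xi^2,\delta|\xi|)+2/n$. Now apply Markov's inequality to $\exp(\sum_i\xi_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Put $L=\phi_1+2\kappa+7$, $\delta=\phi_0/(2048L)<1$ and $K=\max(2M_u,K_X,M_uK_X)$. Since $D\le s\log(e^2pq)$, Assumption~\ref{a:n} implies that for all large $n$,
\begin{equation}
\label{eq:n}
2K\sqrt{sD/n}\,\log(en)\le\delta .
\end{equation}
Write $\bm z=\bm A^\top\bm\varepsilon/n$ and $\bD=\hth-\bth$. There are three steps.

\medskip\noindent\textit{Step 1:}
We bound the noise and the Gram matrix on $\cV$. Each entry of $\bm Z$ has sub-Gaussian norm at most $K$. For $\bm w\in\cV$, the variable $Y_{\bm w}=\ip{\bm Z}{\bm w}$ therefore satisfies
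\[
\norm{Y_{\bm w}}_{\psi_2}\le K\norm{\bm w}_1\le K\sqrt s,\qquad \EE Y_{\bm w}^2\le\phi_1 .
\]
Also $\norm{\varepsilon/\sigma}_{\psi_2}\le2$. If $\norm{Y}_{\psi_2}\le k$ and $\norm{Y'}_{\psi_2}\le k'$, then $\EE\exp\{|YY'|/(kk')\}\le2$, by $2|xy|\le x^2+y^2$ and Cauchy--Schwarz. So \eqref{eq:n} lets us apply Lemma~\ref{lem:tail}, for $\bm w,\bm w'\in\cV$, to
\begin{align*}
\xi&=\sqrt{D/n}\,(\varepsilon/\sigma)Y_{\bm w},
&&\text{with $1$ in place of $\delta$, where $\EE\xi=0$ and $n\EE\xi^2\le\phi_1D$;}\\
\xi&=-\frac{D}{\delta n}Y_{\bm w}Y_{\bm w'},
&&\text{with $\delta$, where $n\delta\,\EE|\xi|\le\phi_1D$.}
\end{align*}
Take $t=(2\kappa+7)D$, so that the bound on each centered sum is $LD$. After rescaling, we obtain
\begin{equation}
\label{eq:event}
\max_{\bm w\in\cV}\ip{\bm z}{\bm w}\le L\rho,
\qquad
\max_{\bm w,\bm w'\in\cV}\bm w^\top(\bS-\hS)\bm w'\le L\delta ,
\end{equation}
except with probability at most $2|\cV|^2e^{2-t}\le15e^{-D}$. From now on we assume \eqref{eq:event}.

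\medskip\noindent\textit{Step 2:}
We extend these bounds to all $\bm v\in\R^d$. Applying Lemma~\ref{lem:net} once to the linear form, and once to each argument of the bilinear form, gives
\begin{align}
\ip{\bm z}{\bm v}&\le2L\rho R(\bm v),\label{eq:noise}\\
\bm v^\top(\bS-\hS)\bm v&\le2R(\bm v)\max_{\bm w\in\cV}\bm w^\top(\bS-\hS)\bm v\le4L\delta R(\bm v)^2.\label{eq:gram}
\end{align}

\medskip\noindent\textit{Step 3:}
We compare the objective at $\hth$ and $\bth$. If $S$ is the support of $\bm\gamma$, then
\[
\norm{\bm\gamma}_1-\norm{\hat{\bm\gamma}}_1\le2\norm{\bD_S}_1-\norm{\bD_I}_1\le2\sqrt a\,\norm{\bD}_2-\norm{\bD_I}_1 .
\]
The same argument applies to the other two terms of $N$, using the $s_\beta\le b$ active entries of $\bm\beta$ and its $s_g$ active groups. Summing,
\[
N(\bth)-N(\hth)\le6\norm{\bD}_2-N(\bD)=8\norm{\bD}_2-R(\bD).
\]
Since $\hth$ minimizes \eqref{eq:obj}, inequality \eqref{eq:noise} and $C\ge4L$ yield
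\[
0\le\bD^\top\hS\bD\le2\ip{\bm z}{\bD}+2C\rho\{N(\bth)-N(\hth)\}\le C\rho\{16\norm{\bD}_2-R(\bD)\}.
\]
In particular $R(\bD)\le16\norm{\bD}_2$. By \eqref{eq:gram} and Assumption~\ref{a:eig},
\[
\frac{\phi_0}2\norm{\bD}_2^2=(\phi_0-1024L\delta)\norm{\bD}_2^2\le\bD^\top\hS\bD\le16C\rho\norm{\bD}_2 .
\]
Hence $\norm{\bD}_2\le32C\rho/\phi_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}
We keep the notation $\bm z$ and $\bD$, and write $\lambda=\lambda_\gamma=\lambda_\beta$.

\medskip\noindent\textit{Step 1:}
We construct the model. Fix one member $(p,q,s_\gamma,s_\beta,s_g)$ of the sequence and a support with these sparsities. Let $\bth$ equal $1/n$ on that support, and let $\bm U$ be uniform on $\{-1,1\}^q$. In \eqref{eq:model}, take all $\Omega_{kk}=1$. Let row $j$ of $\bm\Gamma$ be $\bm\gamma$, and let the off-diagonal parts of row and column $j$ of $\bm B_h$ be $\bm\beta_h$. Set all other entries of $\bm\Gamma$, and all other off-diagonal entries of the $\bm B_h$, to zero.

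Let $n\to\infty$ with the dimensions fixed. Then $\bm\Omega(\bm u)\to\bm I_p$ and $\bm\mu(\bm u)\to\bm0$ uniformly in $\bm u$. Under the limiting law the entries of $\bm Z$ are orthonormal, so $\bS\to\bm I_d$. For large $n$ the model is therefore well defined and satisfies Assumptions~\ref{a:u}--\ref{a:eig} with $M_u=1$, $K_X=2$, $\phi_0=1/2$ and $\phi_1=2$. By Chebyshev's inequality, $\hS\to\bm I_d$ in probability. Given $\bm A$, the vector $\sqrt n\,\bm z$ is $N(\bm0,\hS)$, so it converges in law to $N(\bm0,\bm I_d)$.

\medskip\noindent\textit{Step 2:}
We choose the sample size. Let $J=I\cup G_0\cup\dots\cup G_{s_g}$, so that $|J|=m$. Put $\tau=\sqrt n\,\lambda=C\sqrt{D/s}$ and
\[
\alpha=\PP(|N(0,1)|>\tau+1)\ge\tfrac12e^{-(\tau+2)^2/2}.
\]
The number $Q$ of indices $k\in J$ with $\sqrt n|z_k|>\tau+1$ converges in law to a $\mathrm{Binomial}(m,\alpha)$ variable. By Chebyshev's inequality, that variable is below $m\alpha/2$ with probability at most $4/(m\alpha)$. We can thus fix $n$ so large that Step~1 applies, $d\log(pq)\le n^{1/4}$, and
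\begin{equation}
\label{eq:bad}
\PP\big(\norm{\hS}_{\mathrm{op}}\le2,\ Q\ge m\alpha/2\big)\ge1-5/(m\alpha).
\end{equation}
Do this for each member of the sequence, with $n$ increasing. Assumption~\ref{a:n} then holds because $s\le d$.

\medskip\noindent\textit{Step 3:}
We bound the error from below. By optimality, $\bm z-\hS\bD$ is a subgradient of the norm $P$ at $\hth$. Hence $\ip{\bm z-\hS\bD}{\bm w}\le P(\bm w)$ for all $\bm w$. Take $w_k=\sign(z_k)(|z_k|-\lambda)_+$ for $k\in J$, and $w_k=0$ otherwise. Then $\ip{\bm z}{\bm w}-\lambda\norm{\bm w}_1=\norm{\bm w}_2^2\ge Q/n$, and the group penalty of $\bm w$ is at most $\lambda_g\sqrt{s_g}\norm{\bm w}_2=C\rho\norm{\bm w}_2$. So $\ip{\hS\bD}{\bm w}\ge\norm{\bm w}_2^2-C\rho\norm{\bm w}_2$. On the event in \eqref{eq:bad}, this gives
\[
2\sqrt{n/D}\,\norm{\bD}_2\ge\sqrt{m\alpha/(2D)}-C .
\]
Finally, let $r=D/s\ge1$. By hypothesis $\log(em/s)/r\to\infty$, so
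\[
\log(m\alpha/D)\ge\log(em/s)-\log(2er)-(C+2)^2r/2\to\infty .
\]
The lower bound therefore diverges, and the probability in \eqref{eq:bad} tends to one. \hfill$\blacksquare$

\section{Sufficient Conditions for Balance}
\label{app:suff}
\begin{proposition}
Condition \eqref{eq:balance} holds for some constant $\kappa$ in each of the following cases:
\begin{enumerate}
\item[(a)] $s_\gamma\asymp s_\beta$;
\item[(b)] $s_\gamma\precsim s_\beta$ and $\log q\precsim\log p$;
\item[(c)] $\log p\asymp\log q$ and $s_\gamma\le q^{1-\eta}$ for a fixed $\eta\in(0,1)$;
\item[(d)] $s=O(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x=q/\max(s_\gamma,1)\ge1$. Since $s_g+1\le2s$ and $p\ge2$, we have $m/s\le x+2p\le exp$, the last expression being the product $e\cdot x\cdot p$. It thus suffices to show that
\[
s\{\log(ex)+\log(ep)\}\precsim D .
\]
In case (a), this follows from the first two terms of $D$, and in case (b) from the second term alone. In case (c), $\log(ex)\asymp\log(ep)$, so the first two terms again suffice. In case (d), use $D\ge\log(ep)+\log(eq)$.
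\end{proof}

\begin{thebibliography}{99}

\bibitem[Bellec(2018)]{bellec}
P.~C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

\bibitem[Bellec et~al.(2018)]{blt}
P.~C. Bellec, G.~Lecu\'e, and A.~B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Annals of Statistics}, 46, 2018.

\bibitem[Cai et~al.(2022)]{czz}
T.~T. Cai, A.~R. Zhang, and Y.~Zhou. Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. \emph{IEEE Transactions on Information Theory}, 68, 2022. arXiv:1909.09851.

\bibitem[Kim and Zhang(2026)]{kz}
R.~Kim and J.~Zhang. A covariate-dependent Cholesky decomposition for high-dimensional covariance regression. arXiv:2604.07547, 2026.

\bibitem[Kuchibhotla and Chakrabortty(2022)]{kc}
A.~K. Kuchibhotla and A.~Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Information and Inference}, 11, 2022.

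\bibitem[Li et~al.(2023)]{lzy}
Z.~Li, Y.~Zhang, and J.~Yin. Sharp minimax optimality of LASSO and SLOPE under double sparsity assumption. arXiv:2308.09548, 2023.

\bibitem[Liu and Yu(2024)]{ly}
R.~Liu and G.~Yu. Convex estimation of Gaussian graphical regression models with covariates. arXiv:2410.06326, 2024.

\bibitem[Loh and Wainwright(2012)]{lw}
P.-L. Loh and M.~J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics}, 40, 2012.

\bibitem[Meinshausen and B\"uhlmann(2006)]{mb}
N.~Meinshausen and P.~B\"uhlmann. High-dimensional graphs and variable selection with the Lasso. \emph{Annals of Statistics}, 34, 2006.

\bibitem[Plan and Vershynin(2013)]{pv}
Y.~Plan and R.~Vershynin. One-bit compressed sensing by linear programming. \emph{Communications on Pure and Applied Mathematics}, 66, 2013.

\bibitem[Simon et~al.(2013)]{simon}
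N.~Simon, J.~Friedman, T.~Hastie, and R.~Tibshirani. A sparse-group lasso. \emph{Journal of Computational and Graphical Statistics}, 22, 2013.

\bibitem[Vershynin(2012)]{v}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem[Zhang and Li(2023)]{zl}
J.~Zhang and Y.~Li. High-dimensional Gaussian graphical regression models with covariates. \emph{Journal of the American Statistical Association}, 118, 2023. arXiv:2011.05245.

\bibitem[Zhang et~al.(2023)]{zlly}
Y.~Zhang, Z.~Li, S.~Liu, and J.~Yin. A minimax optimal approach to high-dimensional double sparse linear regression. arXiv:2305.04182, 2023.

\end{thebibliography}
\end{document}
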